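\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\overline{\omega}}

\title{A Short Convergence Proof for Upcycled Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upcycled federated learning alternates a round of local training with a server update that uses no client data. Yin, Tan, Zhang, Khalili and Liu bounded the convergence rate of its \texttt{FedProx} version on non-convex, heterogeneous losses. Their proof tracks a virtual full-participation model across two iterations and then estimates the error caused by sampling clients. This paper gives a half-page proof that needs neither step. Jensen's inequality reduces the training round to an estimate for one client, and smoothness alone handles the server update. The resulting constants are better and do not depend on the number of sampled clients. We recover the theorem with its printed constants for every proximal parameter $\mu\le 1$, and for all $\mu>0$ once a stray factor $1/\mu$ is removed. The correction is necessary: the printed bound fails for every $\mu>1$. The same argument also gives an $\mathcal{O}(1/M)$ rate over $M$ rounds without boundedness assumptions.
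\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model by repeatedly averaging updates that clients compute on their own data. Every such round costs communication and reveals something about the data. To reduce both costs, \citet{yin} proposed \texttt{Upcycled-FL}, in which clients work only at \textit{odd} iterations. At \textit{even} iterations the server extrapolates from the last two global models.

Their main theorem \citep[Theorem 5.6]{yin} is a convergence rate for \texttt{Upcycled-FedProx}, whose odd iterations are those of \texttt{FedProx} \citep{li}. Its proof has two stages. The first compares an odd iterate with the virtual model that all clients together would produce two iterations later. The second compares this virtual model with the sampled one, using a local Lipschitz constant and two moments of the sampling error. The extrapolation enters both stages and creates cross terms in each.

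This paper gives a proof in which sampling and extrapolation are handled separately, each in a few lines. We treat only the convergence theorem; the privacy analysis of \citet{yin} is independent of it. Our contributions are the following.
\begin{itemize}
\item We prove a convergence bound for \texttt{Upcycled-FedProx} from first principles, under the original assumptions and for any number of sampled clients (Theorem~\ref{thm:main}). The whole proof is in Appendix~\ref{app:main}.
\item We deduce the theorem of \citet{yin} by comparing constants (Corollary~\ref{cor:source}). For $\mu>1$ their printed constants need a correction, as we show by counterexamples (Proposition~\ref{prop:false}).
\item As a by-product, we improve their $\mathcal{O}(1/\sqrt M)$ corollary to $\mathcal{O}(1/M)$ and remove its boundedness assumption (Corollary~\ref{cor:fast}).
\end{itemize}

\section{Related Work}

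\textbf{Convergence of \texttt{FedProx} and its upcycled version.} The two-stage argument of \citet{yin} extends the proof of \citet[Theorem 4]{li}. Both require the number of sampled clients to be large relative to the heterogeneity. We keep the two elementary estimates for a single proximal step from \citet{li}, and derive them in Eqn.~\eqref{eq:client}. \citet{yuan} analyze \texttt{FedProx} with no lower bound on the number of sampled clients, assuming Lipschitz losses in place of bounded dissimilarity. They also remark that their argument gives an $\mathcal{O}(1/M)$ rate under bounded dissimilarity and full participation. \citet[Theorem 5]{mao} treat a wireless variant of \texttt{Upcycled-FL} under additional boundedness assumptions and with different constants. We know of no earlier proof of the theorem considered here other than the original one.

\textbf{Stochastic gradients under strong growth.} Bounded dissimilarity is known in stochastic optimization as a strong growth condition. Under such conditions, stochastic gradient descent with a constant step attains deterministic rates \citep{schmidt,vaswani}. These analyses, like that of \citet{ghadimi}, take the expectation directly in the smoothness inequality. Our Lemma~\ref{lem:odd} applies this standard device to an average of proximal steps.

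\textbf{Server extrapolation.} \citet{yin} observe that an odd and an even iteration together form one aggregation with a longer step. We use this observation for Corollary~\ref{cor:fast}. The same update is studied for convex losses under the name \texttt{FedExProx}, by means of Moreau envelopes \citep{exprox,anyszka}.

\section{Problem Formulation}

Let $\mathcal I$ be a finite set of clients with weights $p_i>0$ summing to one. Client $i$ has a differentiable, possibly non-convex loss $F_i:\mathbb R^d\to\mathbb R$. The global objective $f=\sum_i p_iF_i$ has a minimizer $\w^*$. Training starts from a fixed model $\w^0$, and we write $\Delta=f(\w^0)-f(\w^*)$.

\textbf{The algorithm.} Fix $\mu>0$ and numbers $\lambda_m\ge0$, and set
\[
h_i(\omega;y)=F_i(\omega)+\frac\mu2\|\omega-y\|^2,\qquad \beta_m=\frac{\mu}{\mu+\lambda_m}.
\]
Round $m\ge1$ of \texttt{Upcycled-FedProx} consists of two iterations:\footnote{The pseudocode in \citet{yin} has $\lambda_m/2$ in place of $\beta_m$, while their derivation and analysis use $\beta_m$. Theorem~\ref{thm:main} holds for any fixed sequence $\beta_m\ge0$.}
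\begin{align}
\w^{2m-1}&=\sum_i q_i^m\,\omega_i^{2m-1},\qquad \omega_i^{2m-1}=\arg\min_\omega h_i(\omega;\w^{2m-2}),\label{eq:odd}\\
\w^{2m}&=\w^{2m-1}+\beta_m(\w^{2m-1}-\w^{2m-2}).\label{eq:even}
\end{align}
The sums in the original theorem start at $m=0$ and telescope from $f(\w^0)$. Accordingly we set $\w^{-2}=\w^{-1}=\w^0$, so that Eqn.~\eqref{eq:even} also holds at $m=0$.

\textbf{Client sampling.} Let $\E_m$ denote expectation conditional on the first $m$ rounds. The random aggregation weights satisfy
\begin{equation}\label{eq:weights}
q_i^m\ge0,\qquad \sum_iq_i^m=1,\qquad \E_{m-1}[q_i^m]=p_i.
\end{equation}
Only clients with $q_i^m>0$ need to compute. Eqn.~\eqref{eq:weights} covers full participation and the \texttt{FedProx} rule, which averages $K$ clients drawn with probabilities $p_i$. \citet{yin} do not spell out their sampling law and use only a mean-square bound that this rule satisfies. Appendix~\ref{app:sampling} shows that this bound alone is also enough for our proof of their theorem.

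\section{Proposed Approach}

\paragraph{Main idea.} If $\nabla f$ is $L$-Lipschitz, integration along a segment gives
\begin{equation}\label{eq:smooth}
f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac L2\|v\|^2 .
\end{equation}
The right side is convex in $v$ even when $f$ is not. Its value at an average of client steps is therefore at most the average of its values. So it suffices to analyze one randomly chosen client, and there is no sampling error to estimate.

\paragraph{Separating the two updates.} We analyze the odd iteration at the point $\w^{2m}$ where it starts. There it is a plain \texttt{FedProx} step, and the expected new loss is at most the value of $f-c\|\nabla f\|^2$ at $\w^{2m}$, for an explicit constant $c$. Only afterwards do we move this one expression from $\w^{2m}$ back to $\w^{2m-1}$. The move uses the smoothness of $f$ and nothing about the clients.

\section{Convergence Analysis}

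We work under the assumptions of \citet{yin}.

\begin{definition}[$B$-dissimilarity \citep{li}]
For $B\ge1$, the losses are $B$-dissimilar if $\sum_ip_i\|\nabla F_i(\omega)\|^2\le B^2\|\nabla f(\omega)\|^2$ for all $\omega$.
\end{definition}

\begin{assumption}\label{as:1}
Each $\nabla F_i$ is $L$-Lipschitz, and the losses are $B$-dissimilar.
\end{assumption}

\begin{assumption}\label{as:2}
Each $h_i(\cdot\,;y)$ is $\rho$-strongly convex, where $\rho>0$.
\end{assumption}

The progress of one round is measured by
\[
c(\gamma)=\frac1\mu-\frac{LB}{\mu\rho}-\frac{\gamma LB^2}{2\rho^2},\qquad c=c(1).
\]

\begin{lemma}\label{lem:odd}
Under Assumptions~\ref{as:1} and~\ref{as:2}, for all $m\ge0$ and $\gamma\ge0$,
\[
\E_m\big[f\big(\w^{2m}+\gamma(\w^{2m+1}-\w^{2m})\big)\big]\le f(\w^{2m})-\gamma\,c(\gamma)\,\|\nabla f(\w^{2m})\|^2 .
\]
\end{lemma}

The theorem uses only $\gamma=1$. As in \citet{yin}, its error terms are
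\[
h^1_m=\|\nabla f(\w^{2m-1})\|\,\|\w^{2m-1}-\w^{2m-2}\|,\qquad h^2_m=\|\w^{2m-1}-\w^{2m-2}\|^2 .
\]
They are random, and we write out the expectation that the original statement leaves implicit.

\begin{theorem}[Convergence rate]\label{thm:main}
Under Assumptions~\ref{as:1} and~\ref{as:2}, if $c>0$, then for every $M\ge1$,
\[
c\sum_{m=0}^M\E\|\nabla f(\w^{2m-1})\|^2\le\Delta+\sum_{m=0}^M\E\Big[(1+2cL)\beta_m\,h^1_m+\frac L2\beta_m^2\,h^2_m\Big].
\]
\end{theorem}

To compare this with the original theorem, write the constants of \citet{yin} as
\begin{align*}
C_1&=\frac1\mu-\theta\,\frac{LB}{\mu\rho}-\frac{LB^2}{2\rho^2}-R_1,\\
C_2&=\beta_m\Big[\theta\Big(1+\frac L\mu+\frac{L^2}{\mu\rho}\Big)+\frac{L(L+\rho)B}{\rho^2}+R_2\Big],\\
C_3&=\beta_m^2\Big[\frac{L(L+\rho)^2}{2\rho^2}+R_3\Big].
\end{align*}
Their printed values correspond to $\theta=1/\mu$ and the sampling terms
\begin{gather*}
R_1=\frac{2B^2}{K\rho^2}+\sqrt{\frac2K}\,\frac{(2LB+\rho)B}{\rho^2},\qquad
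R_2=\frac{4LB}{K\rho^2}+\sqrt{\frac2K}\,\frac{4L^2B+\rho L(1+2B)}{\rho^2},\\
R_3=\frac{2L^2}{K\rho^2}+\sqrt{\frac2K}\,\frac{2L^2(L+\rho)}{\rho^2}.
\end{gather*}
The value $\theta=1/\mu$ comes from the first display in the proof of their Lemma B.1, which bounds an inner product $\langle\nabla f,\Phi\rangle$ by $\frac1\mu\|\nabla f\|\|\Phi\|$. The Cauchy--Schwarz inequality justifies this only for $\mu\le1$; in general it gives $\theta=1$. (The proof of their Lemma B.2 also drops a factor $L$ from the three terms of order $1/K$. The next statement holds with or without that factor.)

\begin{corollary}[The theorem of Yin et al.]\label{cor:source}
Let $\theta\ge1$ and $R_1,R_2,R_3\ge0$ be arbitrary. Under Assumptions~\ref{as:1} and~\ref{as:2}, if $C_1>0$, then
\begin{equation}\label{eq:source}
\min_{1\le m\le M}\E\|\nabla f(\w^{2m-1})\|^2
\le\frac1M\sum_{m=0}^M\E\|\nabla f(\w^{2m-1})\|^2
\le\frac{\Delta+\sum_{m=0}^M\E[C_2h^1_m+C_3h^2_m]}{MC_1},
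\end{equation}
and $C_2,C_3$ decrease as $\lambda_m/\mu$ grows. In particular, this holds with the corrected constants ($\theta=1$) for every $\mu>0$, and with the printed constants ($\theta=1/\mu$) for every $\mu\le1$.
\end{corollary}

For the remaining values of $\mu$, the printed statement is false.

\begin{proposition}\label{prop:false}
Take the printed constants.
\begin{enumerate}
\item[(a)] For every $\mu>1$, some instance satisfies Assumptions~\ref{as:1} and~\ref{as:2} and $C_1>0$ but violates the second inequality of Eqn.~\eqref{eq:source}.
\item[(b)] For $\mu=10^4$, there is such an instance in which even the minimum in Eqn.~\eqref{eq:source} exceeds the right side. Thus the failure does not depend on how the term $m=0$ is read.
\end{enumerate}
\end{proposition}

The example for (a) also shows that the coefficient $c$ on the left of Theorem~\ref{thm:main} cannot be increased when $B=1$ and $\rho=\mu+L$. Note that the original condition $C_1>0$ forces $K>2B^2\mu^2/\rho^2$, whereas Theorem~\ref{thm:main} allows $K=1$.

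Finally, taking $\gamma=1+\beta_m$ in Lemma~\ref{lem:odd} removes the error terms, under a somewhat stronger condition.

\begin{corollary}[Convergence without error terms]\label{cor:fast}
Under Assumptions~\ref{as:1} and~\ref{as:2}, if $\beta_1,\dots,\beta_M\le b$ and $c(1+b)>0$, then
\[
\frac1M\sum_{m=1}^M\E\|\nabla f(\w^{2m-1})\|^2\le\frac{4\Delta}{M\,c(1+b)} .
\]
\end{corollary}

\citet[Corollary 5.8]{yin} obtain the rate $\mathcal O(1/\sqrt M)$ when $\beta_m=\mathcal O(1/\sqrt M)$ and the gradients and steps are bounded. When $c>0$, Corollary~\ref{cor:fast} gives $\mathcal O(1/M)$ for the same schedule with no boundedness assumption. When $c(2)>0$, it does so for every schedule $\lambda_m\ge0$.

\section{Conclusion}

The convergence theorem for \texttt{Upcycled-FedProx} follows from applying the smoothness inequality once to each of the two updates. At the odd update, convexity of the quadratic bound replaces the analysis of sampling error. At the even update, the clients play no role. This shortens the proof, improves the corrected constants, and removes the lower bound on the number of sampled clients.

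\appendix

\section{Notation Table}

\begin{center}
\begin{tabular}{cl}
\toprule
$F_i$, $f$ & loss of client $i$ and global objective\\
$p_i$, $q_i^m$ & weight of client $i$ in $f$ and in the aggregation of round $m$\\
$\omega_i^t$, $\w^t$ & local and global models at iteration $t$\\
$\mu$, $\beta_m$ & proximal parameter and extrapolation coefficient\\
$L$, $B$, $\rho$ & smoothness, dissimilarity and strong convexity constants\\
$\Delta$ & initial gap $f(\w^0)-f(\w^*)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of the Main Results}\label{app:main}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:odd}}]
Put $y=\w^{2m}$, $g=\nabla f(y)$, $g_i=\nabla F_i(y)$ and $u_i=\omega_i^{2m+1}-y$. The gradient of $h_i(\cdot\,;y)$ equals $g_i$ at $y$, and equals $\nabla F_i(y+u_i)+\mu u_i=0$ at $y+u_i$. Strong convexity of $h_i$ and smoothness of $F_i$ therefore give
\begin{equation}\label{eq:client}
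\rho\|u_i\|\le\|g_i\|,\qquad \|g_i+\mu u_i\|\le L\|u_i\| .
\end{equation}
The global step is $u=\w^{2m+1}-y=\sum_iq_i^{m+1}u_i$. By Jensen's inequality, Eqn.~\eqref{eq:weights} and dissimilarity,
\begin{equation}\label{eq:second}
\E_m\|u\|^2\le\sum_ip_i\|u_i\|^2\le\frac{B^2}{\rho^2}\|g\|^2 .
\end{equation}
Since $\sum_ip_ig_i=g$ and $\sum_ip_i\|g_i\|\le B\|g\|$, Eqn.~\eqref{eq:client} also gives
\begin{equation}\label{eq:first}
\mu\,\E_m\langle g,u\rangle=-\|g\|^2+\sum_ip_i\langle g,g_i+\mu u_i\rangle\le-\Big(1-\frac{LB}{\rho}\Big)\|g\|^2 .
\end{equation}
Apply Eqn.~\eqref{eq:smooth} with $x=y$ and $v=\gamma u$, take $\E_m$, and insert these two bounds.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Put $x=\w^{2m-1}$ and $v=\beta_m(\w^{2m-1}-\w^{2m-2})$, so that $\w^{2m}=x+v$. The inequality $\|a'\|^2\ge\|a\|^2+2\langle a,a'-a\rangle$ gives
\[
\|\nabla f(x+v)\|^2\ge\|\nabla f(x)\|^2-2L\|\nabla f(x)\|\|v\| .
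\]
Use Lemma~\ref{lem:odd} with $\gamma=1$, followed by this bound and Eqn.~\eqref{eq:smooth}:
\begin{align*}
\E_m f(\w^{2m+1})&\le f(x+v)-c\|\nabla f(x+v)\|^2\\
&\le f(x)-c\|\nabla f(x)\|^2+(1+2cL)\|\nabla f(x)\|\|v\|+\frac L2\|v\|^2 .
\end{align*}
Here $\|\nabla f(x)\|\|v\|=\beta_mh^1_m$ and $\|v\|^2=\beta_m^2h^2_m$. Take expectations and sum over $m=0,\dots,M$. The values of $f$ telescope to $f(\w^0)-\E f(\w^{2M+1})\le\Delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:source}}]
We have $0<C_1\le c\le1/\mu$. Since $\nabla h_i$ is $(L+\mu)$-Lipschitz, $\rho\le L+\mu$. With $B\ge1$ this gives $c\le(\rho-L)/(\mu\rho)\le1/\rho$. Hence
\[
(1+2cL)\beta_m\le\Big(1+\frac L\mu+\frac L\rho\Big)\beta_m\le C_2,\qquad \frac L2\beta_m^2\le C_3,
\]
and Theorem~\ref{thm:main} gives the second inequality of Eqn.~\eqref{eq:source}. The first holds because all terms are nonnegative. Monotonicity follows from $\beta_m=1/(1+\lambda_m/\mu)$.
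\end{proof}

\section{Proofs of the Additional Results}

Appendix~\ref{app:main} does not depend on anything in this section.

\subsection{Proof of Proposition~\ref{prop:false}}

In both examples $d=1$, and there are $K$ clients of equal weight, all of which participate. Let $\lambda_m=\lambda$ for all $m$. For fixed $M$ and $K$, as $\lambda\to\infty$ the constants $C_2,C_3$ tend to zero. The iterates tend to those with $\beta_m=0$, because the proximal maps are continuous. So it suffices to find a strict violation with $\beta_m=0$.

(a) Let $F_i(\omega)=L\omega^2/2$ with $L>0$, and take $B=1$, $\rho=\mu+L$ and $\w^0=1$. Then $\Delta=L/2$, $c=(2\mu+L)/(2\rho^2)$ and $\w^{2m-1}=(\mu/\rho)^m$. Thus
\[
\sum_{m=0}^\infty|f'(\w^{2m-1})|^2=\frac{L\rho^2}{2\mu+L}=\frac\Delta c .
\]
Any $C_1>c$ therefore violates Eqn.~\eqref{eq:source} for large $M$. As $K\to\infty$, the printed $C_1$ tends to $c+(1-1/\mu)L/(\mu\rho)$, which exceeds $c$ when $\mu>1$.

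(b) Let $\mu=10^4$, $\varepsilon=1/100$, $T=M+\frac12$ and $\w^0=0$. Take $K$ even, with $s_i=\frac12$ for half of the clients and $s_i=\frac32$ for the rest. Define $F_i$ up to a constant by
\[
F_i'(\omega)=
\begin{cases}
-\mu\big(s_i+\varepsilon\operatorname{dist}(\omega,\mathbb Z+\tfrac12)\big),&\omega\le T,\\[2pt]
-\mu s_i\max\{0,\,1-\tfrac{2\varepsilon}3(\omega-T)\},&\omega\ge T.
\end{cases}
\]
The assumptions hold with $L=\varepsilon\mu$, $\rho=(1-\varepsilon)\mu$ and $B^2=5/4$; for the last, note that $|F_i'-f'|\le|f'|/2$ everywhere. The function $f$ is nonincreasing and eventually constant, and integrating $f'$ gives
\[
\Delta=\mu\Big[T\Big(1+\frac\varepsilon4\Big)+\frac3{4\varepsilon}\Big].
\]
From an integer $y\le M-1$, client $i$ moves to $y+s_i$, since $F_i'(y+s_i)+\mu s_i=0$. Hence $\w^{2m-1}=m$ and $|f'(\w^{2m-1})|=G:=\mu(1+\varepsilon/2)$ for $1\le m\le M$. Now
\begin{align*}
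\lim_{M\to\infty}\frac{\mu\Delta}{MG^2}&=\frac{1+\varepsilon/4}{(1+\varepsilon/2)^2}<0.9926,\\
\lim_{K\to\infty}\mu C_1&=1-\frac{\varepsilon B}{(1-\varepsilon)\mu}-\frac{5\varepsilon}{8(1-\varepsilon)^2}>0.9936 .
\end{align*}
For large $M$ and $K$ we thus have $C_1>0$ and $G^2>\Delta/(MC_1)$. \qed

\subsection{Proof of Corollary~\ref{cor:fast}}

By Eqn.~\eqref{eq:even}, $\w^{2m}=\w^{2m-2}+\gamma(\w^{2m-1}-\w^{2m-2})$ with $\gamma=1+\beta_m\in[1,1+b]$. For such $\gamma$ we have $\gamma\,c(\gamma)\ge c(1+b)$, so Lemma~\ref{lem:odd} telescopes to
\[
\sum_{m=1}^M\E\|\nabla f(\w^{2m-2})\|^2\le\frac{\Delta}{c(1+b)} .
\]
The condition $c(1+b)>0$ forces $LB<\rho$. By smoothness and Eqn.~\eqref{eq:second},
\[
\E\|\nabla f(\w^{2m-1})\|^2\le2\Big(1+\frac{L^2B^2}{\rho^2}\Big)\E\|\nabla f(\w^{2m-2})\|^2\le4\,\E\|\nabla f(\w^{2m-2})\|^2 .
\]
Summing over $m$ completes the proof. \qed

\subsection{Sampling with only a mean-square bound}\label{app:sampling}

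In the notation of the proof of Lemma~\ref{lem:odd}, let $\bar u=\sum_ip_iu_i$ and $\sigma^2=\sum_ip_i\|u_i-\bar u\|^2$. The only property of the sampling that \citet{yin} use is $\E_m\|u-\bar u\|^2\le\sigma^2/K$. Suppose this holds in place of Eqn.~\eqref{eq:weights}, so that the sampling may be biased.

Put $r=B\|g\|/\rho$. Eqn.~\eqref{eq:client} gives $\|\bar u\|^2+\sigma^2\le r^2$, and therefore
\[
\E_m\langle g,u\rangle\le\langle g,\bar u\rangle+\frac{\|g\|\,r}{\sqrt K},\qquad
\E_m\|u\|^2\le\Big(\|\bar u\|+\frac\sigma{\sqrt K}\Big)^2\le\Big(1+\frac1{\sqrt K}\Big)r^2 .
\]
The computation in Eqn.~\eqref{eq:first} still bounds $\langle g,\bar u\rangle$. So Lemma~\ref{lem:odd} holds at $\gamma=1$ with $c$ replaced by
\[
c'=c-\frac1{\sqrt K}\Big(\frac B\rho+\frac{LB^2}{2\rho^2}\Big).
\]
The difference $c-c'$ is at most the second term of the printed $R_1$. Hence $C_1\le c'\le c$ for $\theta\ge1$, with or without the dropped factor $L$. The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:source} now apply with $c'$ in place of $c$ and give Eqn.~\eqref{eq:source}.

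\end{document}
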